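# A Short Proof of the Regret Bound for Learning Prices and Purchase Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who attaches a deadline to each offer never learns what late customers would have decided. For this problem, Bekci introduced the algorithm COPDE and proved that its regret is $\tilde O(T^{2/3})$ with high probability. The result assumes bounded linear valuations, Lipschitz demand, and a regular parametric timing model in which delays are conditionally independent of valuations. We give a short, self-contained proof for the same algorithm under the same assumptions, including adaptively chosen contexts. Each of the algorithm's three estimators fits a strongly convex loss nearly as well as the truth, so one lemma controls them all. That lemma needs only Hoeffding's lemma and a union bound. The elimination rule is nearly optimistic on every sample path, so the estimation bias need not be matched to the algorithm's confidence radii.

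## 1. Introduction

Delivery slots, ride quotes, and promotional prices commonly expire. When one lapses unanswered, the seller loses an observation as well as a possible sale. The deadline therefore affects both profit and the data from which later prices are set.

Bekci models this situation and proposes Contextual Optimization of Pricing and Deadlining with Exploration (COPDE). The main theorem of that paper, its Theorem 1, bounds the regret over $T$ customers by $\tilde O(T^{2/3})$ with probability $1-O(T^{-1})$.

The analysis must follow errors through three estimators. A likelihood estimator learns response timing. A ridge estimator uses the timing estimate to learn valuations. A ratio estimator uses both to learn demand. The original proof gives each its own concentration argument, and then checks that the resulting intervals protect the best candidate price from elimination. We replace the three arguments with one and dispense with the check.

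**Main Contributions.**

1. **One estimation lemma.** All three estimators have squared error at most a constant times the sum of two terms: dimension times $\log T$, and the total squared bias of their data (Lemma 1). Plug-in censoring corrections enter only through the bias.

2. **Elimination without valid intervals.** We compare the chosen offer with the offer of largest upper confidence bound, which always survives. One chain of inequalities then covers both price and deadline, even if the truly best price has been eliminated (Lemma 2).

3. **The full upper bound.** Together with a short determinant count, these lemmas give regret $O(T^{2/3}\log T)$ with high probability under Bekci's assumptions and tuning (Theorem 1). Only one of the four constants in the confidence radius has to be large. The other three may be zero.

The original proof has eight lemmas and two corollaries, and it imports a self-normalized martingale inequality, Freedman's inequality, and the elliptical potential lemma. Ours has three lemmas and imports none of these results.

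**Table 1.** Ingredients of the two proofs.

| Task | Bekci | This paper |
|---|---|---|
| Timing error | Self-normalized inequality and constrained optimality conditions | Lemma 1 |
| Valuation error | Self-normalized inequality and a matrix bound on the bias | Lemma 1 |
| Demand error | Freedman's inequality, comparison of true and estimated exposure, two cases | Lemma 1 |
| Choice of offer | Survival of the best offset, separate offset and deadline comparisons | One chain of inequalities |
| Exploration count | Elliptical potential lemma on residue classes of time | One determinant per mode |

Section 2 discusses earlier work. Sections 3 and 4 restate the model and algorithm, Section 5 gives the theorem, and Section 6 concludes. The appendix contains the complete proof.

## 2. Literature Review

Three lines of work bear on the argument.

*Contextual pricing.* The model, algorithm, and regret rate are Bekci's, and we know of no other proof of that theorem. We keep three of its ideas: splitting regret by mode, the inverse-probability identity, and controlling accumulated bias by the number of valuation probes. Bekci's matching lower bound is a separate theorem, which we do not reprove.

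COPDE resembles the VAPE algorithm of Tullii et al. (2024), which has no deadlines. VAPE already uses uncertainty-triggered probes, pooled price offsets, and the least-sampled surviving offset. Both analyses compare that offset's sample count with the count of the truly best offset. Lemma 2 keeps the count comparison and changes the comparator. Uniform price probes also appear in Fan et al. (2024). Recent work treats smoother demand with arbitrary contexts (Gong et al. 2026) and discontinuous demand with i.i.d. contexts (Xu and Wang 2026), in both cases without deadlines.

*Estimation from adaptive data.* Bekci and Tullii et al. rely on the self-normalized bound of Abbasi-Yadkori et al. (2011). Lemma 1 uses another established method: compare empirical losses, bound an exponential moment at a fixed parameter, and take a union bound over a net. See Russo and Van Roy (2013) and Osband and Van Roy (2014). Absorbing noise into a negative quadratic is the offset idea of Liang et al. (2015). In effect, this method yields a crude fixed-time substitute for the self-normalized bound. Our observation is that one such statement suffices for all of COPDE, including its ratio estimator.

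*Exploration with delayed feedback.* Counting uncertain rounds by determinant growth is standard (Lattimore and Szepesvári 2020, Exercise 19.3; Gales et al. 2022). So is comparing uncertainty with and without pending observations (Desautels et al. 2014). Lemma EC.1 combines the two.

## 3. Model Formulation

*Offers and responses.* In round $t\le T$, the seller sees a context $x_t\in\mathcal X\subseteq\mathbb R^d$, which may depend on the past. The seller posts a price $p_t\in\mathcal P=[\underline p,\bar p]\subseteq[0,1]$ and a deadline $\mu_t$ from a set $\mathcal M=\{\underline\mu,\dots,\bar\mu\}$ of positive integers. Put $R_p=\bar p-\underline p>0$.

The customer has valuation $u_t=x_t^\top\theta+\xi_t$ and delay $d_t\in\mathbb N$. By time $t+\mu_t$, the seller knows
$$w_t=\mathbb I\{d_t\le\mu_t\},\qquad B_t=w_t\,\mathbb I\{u_t\ge p_t\}.$$
Both $\theta$ and the demand curve $D(z)=\mathbb P(\xi_t\ge z)$ are unknown.

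*Timing.* The probability of a timely response and the expected value of $\min\{d_t,\mu_t\}$ are, respectively,
$$\Psi(x,p,\mu)=g_\mu\big(h(x,p,\mu)^\top\psi\big),\qquad C(x,p,\mu)=c_\mu\big(h(x,p,\mu)^\top\psi\big).\tag{1}$$
Here $\psi\in\mathbb R^{d'}$ is unknown, while $h$, $c_\mu$, and $g_\mu:\mathbb R\to(0,1)$ are known. Write $h_t=h(x_t,p_t,\mu_t)$ and
$$\ell_\mu(w,z)=-w\log g_\mu(z)-(1-w)\log(1-g_\mu(z)).$$

*Profit and regret.* For a known holding-cost rate $\bar h>0$, define
$$r(x;p,\mu)=p\,D(p-x^\top\theta)\,\Psi(x,p,\mu)-\bar h\,C(x,p,\mu),\tag{2}$$
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{(p,\mu)\in\mathcal P\times\mathcal M}r(x_t;p,\mu)-r(x_t;p_t,\mu_t)\Big].$$

The following is Bekci's Assumption 1, with its second part in the sequential form used in that paper's proofs.

**Assumption 1.**

1. *(Bounds)* We have $\|x\|,\|\theta\|,\|\psi\|\le B$ and $\|h\|\le B_h$, and $u_t\in\mathcal P$ almost surely. Fix $B_z\ge BB_h$.
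2. *(Shocks)* Conditionally on the entire past, the current context, and the posted offer, $\xi_t$ has a fixed zero-mean law, $\xi_t$ and $d_t$ are independent, and (1) holds.
3. *(Regularity)* $D$ is $L_D$-Lipschitz on the operating offset interval $I$, which contains every $p-x^\top\theta$. The map $h$ is $L_h$-Lipschitz in $p$. For $|z|\le B_z$, $w\in\{0,1\}$, and $\mu\in\mathcal M$, the following derivatives exist and satisfy
$$|g_\mu'|\le L_g,\qquad |c_\mu'|\le L_C,\qquad |\partial_z\ell_\mu|\le R_\ell,\qquad \partial_z^2\ell_\mu\ge\kappa_\ell>0.$$

Set $\pi_{\min}=\min_{\mu}\min_{|z|\le B_z}g_\mu(z)>0$.

## 4. The COPDE Algorithm

The inputs are a penalty $\lambda>0$, thresholds $\eta,\eta_h>0$, radius parameters $\kappa_2,\kappa_5,\sigma\ge0$, and offsets $\delta_1,\dots,\delta_K\in I$. Every point of $I$ lies within $\eta_\Delta$ of an offset. We index estimates by the round in which they are used, and write $\|v\|_V^2=v^\top Vv$.

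*Three modes.* With the matrices defined below, round $t$ follows the first rule that applies. Ties are broken nonanticipatively.

- **Mode 2 (timing probe).** If $\max_{p,\mu}\|h(x_t,p,\mu)\|_{V_{h,t}^{-1}}>\eta_h$, post a maximizing pair.
- **Mode 1 (valuation probe).** If $\|x_t\|_{V_t^{-1}}>\eta$, post deadline $\bar\mu$ and a freshly drawn uniform price in $\mathcal P$.
- **Mode 0 (elimination).** Otherwise, choose an offset and a deadline as described below.

*Three estimators.* Offer $s$ has *matured* at round $t$ if $s+\mu_s<t$. At most $\bar\mu$ earlier offers have not matured. Let $J_t^\psi$, $J_t^\theta$, and $J_t^k$ index the matured offers from Mode 2, from Mode 1, and from Mode 0 with offset $k$. The timing estimator and its design matrix are
$$\hat\psi_t=\arg\min_{\|\vartheta\|\le B}\Big\{\frac\lambda2\|\vartheta\|^2+\sum_{s\in J_t^\psi}\ell_{\mu_s}(w_s,h_s^\top\vartheta)\Big\},\qquad V_{h,t}=\lambda I_{d'}+\kappa_\ell\sum_{s\in J_t^\psi}h_sh_s^\top.\tag{3}$$

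Substituting $\hat\psi_t$ into (1) gives $\hat\Psi_t$ and $\hat C_t$. Each offer stores $q_s=\hat\Psi_s(x_s,p_s,\mu_s)$. Bekci clips this number to $[\pi_{\min}/2,1]$. The clipping never acts, because $\|\hat\psi_s\|\le B$ already forces $\pi_{\min}\le\hat\Psi_s\le1$.

With $Y_s=\underline p+R_pB_s/q_s$, the valuation estimator and its design matrix are
$$\hat\theta_t=\arg\min_{\vartheta\in\mathbb R^d}\Big\{\frac\lambda2\|\vartheta\|^2+\frac12\sum_{s\in J_t^\theta}(x_s^\top\vartheta-Y_s)^2\Big\},\qquad V_t=\lambda I_d+\sum_{s\in J_t^\theta}x_sx_s^\top.\tag{4}$$
The demand estimator at offset $k$ is
$$\hat D_k(t)=\min\Big\{1,\frac{\sum_{s\in J_t^k}B_s}{\bar E_k(t)}\Big\},\qquad \bar E_k(t)=\max\Big\{1,\sum_{s\in J_t^k}q_s\Big\}.\tag{5}$$

The next lemma covers all three.

**Lemma 1.** *Fix $T\ge4$, constants $A,\kappa>0$, and $\vartheta\in\mathbb R^m$ with $\|\vartheta\|\le A$. Let $(\mathcal F_s)$ be a filtration, and let $J\subseteq\{1,\dots,T\}$ be a random set with $\{s\in J\}\in\mathcal F_s$. On $\{s\in J\}$, suppose that:*

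- *$a_s\in\mathbb R^m$ is $\mathcal F_s$-measurable, with $\|a_s\|\le A$;*
- *$f_s$ is a random function with $f_s''\ge\kappa$ on its domain, an interval containing $a_s^\top\vartheta$;*
- *$\gamma_s=f_s'(a_s^\top\vartheta)$ is $\mathcal F_{s+1}$-measurable, with $|\gamma_s|\le A$.*

*Set $a_s=0$ and $\gamma_s=0$ for $s\notin J$, and define the bias $\bar\gamma_s=\mathbb E[\gamma_s\mid\mathcal F_s]$. Call $\hat\vartheta$ a fit if the losses below are defined and*
$$\frac\kappa2\|\hat\vartheta\|^2+\sum_{s\in J}\big[f_s(a_s^\top\hat\vartheta)-f_s(a_s^\top\vartheta)\big]\le A.\tag{6}$$
*With probability at least $1-T^{-3}$, the error $v=\hat\vartheta-\vartheta$ of every fit satisfies*
$$Q(v):=\|v\|^2+\sum_{s\in J}(a_s^\top v)^2\le c_0\Big(m\log T+\sum_{s\in J}\bar\gamma_s^2\Big),$$
*where $c_0=c_0(A,\kappa)$.*

*Elimination.* In Mode 0, offset $k$ proposes the price $p_{t,k}=x_t^\top\hat\theta_t+\delta_k$. It is *feasible* if $p_{t,k}\in\mathcal P$. Let $N_k(t)$ count its uses before round $t$, matured or not. For feasible $k$ and $\mu\in\mathcal M$, evaluate $\hat\Psi_t$ and $\hat C_t$ at $(x_t,p_{t,k},\mu)$ and set
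$$\hat r_t(k,\mu)=p_{t,k}\hat D_k(t)\hat\Psi_t-\bar h\hat C_t,$$
$$b_t(k,\mu)=\kappa_2\hat\Psi_t\sqrt{\frac{\log(6K|\mathcal M|T^2)}{\bar E_k(t)}}+\frac{\kappa_5\bar\mu}{\max\{1,N_k(t)\}}+\sigma.\tag{7}$$

Put $\mathrm{UCB}_t=\hat r_t+b_t$ and $\mathrm{LCB}_t=\hat r_t-b_t$. A feasible offset $k$ *survives* if $\max_\mu\mathrm{UCB}_t(k,\mu)$ is at least the LCB of every feasible pair. COPDE picks a survivor $k_t$ with the smallest $N_k(t)$. It posts $p_{t,k_t}$ with a deadline $\mu_t$ maximizing $\mathrm{UCB}_t(k_t,\cdot)$. If no offset is feasible, we let it post any offer and discard the outcome.

**Lemma 2.** *Consider a Mode 0 round with a feasible offset, and write $r_t(k,\mu)=r(x_t;p_{t,k},\mu)$. Let $\nu\ge0$ and let $\rho$ be nonincreasing. Suppose every feasible pair satisfies*
$$|\hat r_t(k,\mu)-r_t(k,\mu)|\le b_t(k,\mu)+\nu,\qquad b_t(k,\mu)\le\rho(N_k(t)).$$
*Then every feasible pair satisfies*
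$$r_t(k,\mu)-r_t(k_t,\mu_t)\le4\rho(N_{k_t}(t))+2\nu.$$

## 5. Regret Analysis

Bekci sets $\varepsilon_\theta=d^{2/3}T^{-1/3}\sqrt{\log T}$ and $\varepsilon_\psi=(d')^{2/3}T^{-1/3}\sqrt{\log T}$, and tunes COPDE by
$$\eta=\frac{\varepsilon_\theta}{\beta^\theta},\qquad \eta_h=\frac{\varepsilon_\psi}{\max\{L_g,L_C\}\beta^\psi},\qquad \sigma=\kappa_3\big(\varepsilon_\theta+C_{\theta\psi}\sqrt{d\log T}\,\varepsilon_\psi\big)+\kappa_4\varepsilon_\psi,\tag{8}$$
where
$$\beta^\theta=\frac{R_p}{\pi_{\min}}\sqrt{2d\log\Big(1+\frac{TB^2}{\lambda d}\Big)+2\log(6T)}+\sqrt\lambda B,$$
$$\beta^\psi=\frac{R_\ell}{\sqrt{\kappa_\ell}}\sqrt{2d'\log\Big(1+\frac{T\kappa_\ell B_h^2}{\lambda d'}\Big)+2\log(6T^2)}+\sqrt\lambda B.$$

Because thresholds are fixed in advance, we have replaced the probe counts and parameter norms in the original formulas by their bounds $T$ and $B$. Any other values in $[0,T]$ and $[0,B]$ work equally well in part (b) below. The original proof takes $\kappa_2,\dots,\kappa_5$ and $C_{\theta\psi}$ to be unspecified, sufficiently large constants.

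Below, $\lesssim$ and $O(\cdot)$ hide constants depending only on the bounds in Assumption 1 and on $\pi_{\min},R_p,\bar\mu,\bar h,\lambda,\kappa_2,\kappa_5$, unless stated otherwise.

**Theorem 1.** *Let Assumption 1 hold and let $T\ge4$. There is a constant $\kappa_0$, depending only on $\pi_{\min}$, such that COPDE with $\kappa_2\ge\kappa_0$ and $\kappa_5\ge0$ satisfies the following.*

*(a) For any $\eta,\eta_h\in(0,1]$, $\sigma\ge0$, and $K\le T$, put*
$$\varepsilon_h=\eta_h\sqrt{d'\log T},\qquad \varepsilon=(\eta+\varepsilon_h)\sqrt{d\log T}.$$
*With probability at least $1-(K+2)T^{-2}$,*
$$\mathrm{Regret}_T\lesssim\Big(\frac d{\eta^2}+\frac{d'}{\eta_h^2}\Big)\log T+\sqrt{KT\log T}+T(\varepsilon+\eta_\Delta+\sigma).\tag{9}$$

*(b) Suppose $K=O(T^{1/3})$ and $\eta_\Delta=O(T^{-1/3})$. Use the tuning (8) with any constants $\kappa_3,\kappa_4,C_{\theta\psi}\ge0$. With probability $1-O(T^{-1})$,*
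$$\mathrm{Regret}_T=O(T^{2/3}\log T),$$
*where the constants may also depend on $d,d'$ and on the grid and tuning constants.*

Part (b) contains Bekci's Theorem 1.

*Proof sketch of Theorem 1.* Determinant growth bounds the number of probes by the first term of (9). We then apply Lemma 1 to each estimator in turn. Timing data are unbiased, so the timing error is $O(\varepsilon_h)$ outside Mode 2. Each valuation probe therefore has bias $O(\varepsilon_h)$, which makes the valuation error $O(\varepsilon)$ in Mode 0. Each demand observation then has bias $O(\varepsilon)$, so Lemma 2 applies with $\nu=O(\varepsilon)$. Summing its bound and adding the grid error gives (9). The appendix supplies every step. □

**Remark 1.** The shorter argument loses nothing in the dimensions. For $T\ge\max\{d,d'\}^2$, the tuning (8) gives $\eta\asymp d^{1/6}T^{-1/3}$ and $\eta_h\asymp(d')^{1/6}T^{-1/3}$. With the grid of part (b), the bound (9) has order $\big(d^{2/3}+d^{1/2}(d')^{2/3}\big)T^{2/3}\log T$. Adding the terms of the original proof gives the same order. We have not optimized numerical constants.

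## 6. Conclusion

Under Assumption 1, the regret bound for COPDE follows from one statistical lemma and two deterministic ones. The censoring correction contributes a bias that Lemma 1 passes from each estimator to the next. Bounded delay costs a constant factor. Any bias that the confidence radius fails to cover is paid for additively through Lemma 2.

## Appendix

## EC.1. Proofs for the Regret Upper Bound

We use two textbook facts.

- **Hoeffding's lemma** (Hoeffding 1963). A centered random variable $X$ with values in an interval of length $l$ satisfies $\mathbb Ee^X\le e^{l^2/8}$. The same holds conditionally.
- **Nets** (Vershynin 2018, Corollary 4.2.13). A Euclidean ball of radius $R$ in $\mathbb R^m$ contains a set of at most $(1+2R/\epsilon)^m$ points that comes within $\epsilon$ of every point of the ball.

### EC.1.1. Exploration count

**Lemma EC.1.** *Let $T_1$ and $T_2$ count the rounds in Modes 1 and 2. If $T\ge4$ and $\eta,\eta_h\le1$, then on every sample path*
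$$T_1\lesssim d\,\eta^{-2}\log T,\qquad T_2\lesssim d'\eta_h^{-2}\log T.$$

*Proof.* Let $W_t=\lambda I_d+\sum x_sx_s^\top$, summed over all Mode 1 rounds $s<t$. At most $\bar\mu$ of these terms are missing from $V_t$, and $V_t\succeq\lambda I_d$. Hence $W_t\preceq V_t/\alpha$, where $\alpha=(1+\bar\mu B^2/\lambda)^{-1}$. In a Mode 1 round,
$$\frac{\det W_{t+1}}{\det W_t}=1+\|x_t\|_{W_t^{-1}}^2\ge1+\alpha\eta^2\ge(1+\alpha)^{\eta^2}.$$
The determinant starts at $\lambda^d$ and never exceeds $(\lambda+TB^2)^d$. Thus
$$T_1\eta^2\log(1+\alpha)\le d\log(1+TB^2/\lambda).$$
For Mode 2, repeat the argument with the vectors $\sqrt{\kappa_\ell}\,h_s$. Each probe multiplies the determinant by at least $1+\alpha'\eta_h^2$, where $\alpha'=\kappa_\ell/(1+\bar\mu\kappa_\ell B_h^2/\lambda)$. □

### EC.1.2. Concentration

*Proof of Lemma 1.* Constants in this proof depend only on $A$ and $\kappa$. Put $S=\sum_s(\bar\gamma_s-\gamma_s)a_s$. For a fit with error $v$, write $z_s=a_s^\top v$. For $s\in J$, Taylor's theorem and completing the square give
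$$f_s(a_s^\top\hat\vartheta)-f_s(a_s^\top\vartheta)\ge\gamma_sz_s+\frac\kappa2z_s^2\ge(\gamma_s-\bar\gamma_s)z_s+\frac\kappa4z_s^2-\frac{\bar\gamma_s^2}\kappa.$$
Insert this and $\|\hat\vartheta\|^2\ge\|v\|^2/2-A^2$ into (6) to obtain
$$\frac\kappa4Q(v)\le S^\top v+\frac1\kappa\sum_s\bar\gamma_s^2+O(1).\tag{EC.1}$$
Both $\|S\|$ and $\sum_s\bar\gamma_s^2$ are $O(T)$, and $Q(v)\ge\|v\|^2$. So the error of every fit lies in a deterministic ball of radius $O(T)$ about the origin.

It now suffices to show that, with probability at least $1-T^{-3}$,
$$G(v):=S^\top v-\frac\kappa8Q(v)\lesssim m\log T\quad\text{throughout this ball}.\tag{EC.2}$$
Indeed, (EC.1) says that $\frac\kappa8Q(v)\le G(v)+\frac1\kappa\sum_s\bar\gamma_s^2+O(1)$.

Fix a deterministic $v$ and put $\tau=\kappa/(4A^2)$. Then $z_s=a_s^\top v$ is $\mathcal F_s$-measurable, and Hoeffding's lemma gives
$$\mathbb E\big[e^{\tau(\bar\gamma_s-\gamma_s)z_s}\mid\mathcal F_s\big]\le e^{\tau^2A^2z_s^2/2}=e^{\tau\kappa z_s^2/8}.$$
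Conditioning successively on $\mathcal F_T,\dots,\mathcal F_1$ yields $\mathbb Ee^{\tau G(v)}\le1$.

Take a $T^{-2}$-net $\mathcal N$ of the ball with $\log|\mathcal N|\lesssim m\log T$. By Markov's inequality and a union bound, with probability at least $1-T^{-3}$,
$$\max_{v\in\mathcal N}G(v)\le\tau^{-1}\log(|\mathcal N|T^3)\lesssim m\log T.$$
On the ball, $\|\nabla G(v)\|\le\|S\|+\frac\kappa4(1+TA^2)\|v\|=O(T^2)$. Moving to the nearest net point therefore changes $G$ by $O(1)$, which proves (EC.2). □

### EC.1.3. Regret analysis

*Proof of Lemma 2.* Let $(k^\circ,\mu^\circ)$ maximize $\mathrm{UCB}_t$ over feasible pairs. The radii are nonnegative, so $k^\circ$ survives and $N_{k^\circ}(t)\ge N_{k_t}(t)$. The radii of $(k^\circ,\mu^\circ)$ and $(k_t,\mu_t)$ are thus both at most $\bar\rho=\rho(N_{k_t}(t))$. For any feasible pair,
$$\begin{aligned}r_t(k,\mu)-\nu&\le\mathrm{UCB}_t(k^\circ,\mu^\circ)\le\mathrm{LCB}_t(k^\circ,\mu^\circ)+2\bar\rho\\&\le\mathrm{UCB}_t(k_t,\mu_t)+2\bar\rho\le r_t(k_t,\mu_t)+4\bar\rho+\nu.\end{aligned}$$
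The third inequality holds because $k_t$ survives and $\mu_t$ maximizes its UCB. □

*Proof of Theorem 1.* Let $\mathcal F_s$ contain everything from rounds before $s$, including unobserved shocks. Let it also contain $x_s$ and all of the seller's round-$s$ choices except the uniform price of a Mode 1 probe. For each fixed $t$ and $k$, apply Lemma 1 as follows.

| Estimator | $J$ | $a_s$ | $\vartheta$ | $f_s(z)$ | $\kappa$ |
|---|---|---|---|---|---|
| $\hat\psi_t$ | $J_t^\psi$ | $h_s$ | $\psi$ | $\ell_{\mu_s}(w_s,z)$ on $[-B_z,B_z]$ | $\min\{\lambda,\kappa_\ell\}$ |
| $\hat\theta_t$ | $J_t^\theta$ | $x_s$ | $\theta$ | $(z-Y_s)^2/2$ | $\min\{\lambda,1\}$ |
| $\hat D_k(t)$ | $J_t^k$ | $1$ | $D(\delta_k)$ | $q_sz^2/2-B_sz$ | $\pi_{\min}$ |

In each row, $\mathcal F_s$ determines whether $s\in J$ and, if so, determines $a_s$. The values $|\gamma_s|$ are at most $R_\ell$, $B^2+1+1/\pi_{\min}$, and $1$, respectively.

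The first two estimators are fits for a large enough constant $A\ge\lambda B^2/2$, since they minimize (3) and (4) over sets containing the truth. The third minimizes $\bar E_k(t)z^2/2-z\sum_{s\in J}B_s$ over $[0,1]$. On that interval, this function exceeds $\sum_{s\in J}f_s(z)$ by an amount in $[0,1/2]$. Hence $\hat D_k(t)$ is a fit with $A=1$. Define $\kappa_0=\sqrt{c_0(1,\pi_{\min})}$.

None of these checks requires any estimator to be accurate. All $(K+2)T$ conclusions of Lemma 1 therefore hold together with probability at least $1-(K+2)T^{-2}$. The bounds below hold pathwise on this event.

**Step 1: Timing.** The derivative
$$\partial_z\ell_\mu(w,z)=\frac{g_\mu'(z)\,(g_\mu(z)-w)}{g_\mu(z)(1-g_\mu(z))}$$
has conditional mean zero at the true index, so $\bar\gamma_s=0$ in the first row. Lemma 1 gives $\|\hat\psi_t-\psi\|_{V_{h,t}}^2\lesssim d'\log T$.

Outside Mode 2, we have $\|h(x_t,p,\mu)\|_{V_{h,t}^{-1}}\le\eta_h$ for all $p,\mu$. In those rounds, Cauchy–Schwarz and the bounds on $g_\mu'$ and $c_\mu'$ give
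$$|\hat\Psi_t-\Psi|+|\hat C_t-C|\lesssim\varepsilon_h\quad\text{at every }(x_t,p,\mu).\tag{EC.3}$$

**Step 2: Valuation.** Since $u_s\in\mathcal P$ has conditional mean $x_s^\top\theta$, integrating its tail gives
$$x_s^\top\theta=\underline p+\int_{\mathcal P}D(p-x_s^\top\theta)\,dp.$$
Given $\mathcal F_s$ and $p_s$, the mean of $B_s$ is $D(p_s-x_s^\top\theta)\Psi(x_s,p_s,\mu_s)$. Averaging over the uniform price shows that the bias in the second row is
$$\bar\gamma_s=x_s^\top\theta-\mathbb E[Y_s\mid\mathcal F_s]=\int_{\mathcal P}D(p-x_s^\top\theta)\Big(1-\frac{\Psi(x_s,p,\bar\mu)}{\hat\Psi_s(x_s,p,\bar\mu)}\Big)dp.$$
On our event this is $O(\varepsilon_h)$, by (EC.3) and $\hat\Psi_s\ge\pi_{\min}$. Lemmas 1 and EC.1 now give
$$\|\hat\theta_t-\theta\|_{V_t}^2\lesssim d\log T+T_1\varepsilon_h^2\lesssim(1+\varepsilon_h^2/\eta^2)\,d\log T.$$
In Mode 0 we have $\|x_t\|_{V_t^{-1}}\le\eta$, so
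$$|x_t^\top(\hat\theta_t-\theta)|\lesssim\varepsilon.\tag{EC.4}$$

**Step 3: Demand and profit.** For a feasible pair in a Mode 0 round, define
$$\Delta_t(k,\mu)=D(\delta_k)\hat\Psi_t-D(p_{t,k}-x_t^\top\theta)\Psi,$$
with the timing functions evaluated at $(x_t,p_{t,k},\mu)$. Since $D$ is Lipschitz and $\varepsilon_h\le\varepsilon$, (EC.3) and (EC.4) give $|\Delta_t|\lesssim\varepsilon$.

The bias in the third row is exactly $\bar\gamma_s=\Delta_s(k,\mu_s)$. In that row $Q(v)=(1+|J_t^k|)v^2$, and $1+|J_t^k|\ge\bar E_k(t)$. Lemma 1 therefore yields
$$|\hat D_k(t)-D(\delta_k)|\le\kappa_0\sqrt{\frac{\log T}{\bar E_k(t)}}+O(\varepsilon).$$
Now use the identity
$$\hat r_t-r_t=p_{t,k}\hat\Psi_t\big(\hat D_k(t)-D(\delta_k)\big)+p_{t,k}\Delta_t-\bar h(\hat C_t-C).$$
Because $\kappa_2\ge\kappa_0$, it gives $|\hat r_t-r_t|\le b_t+O(\varepsilon)$ for every feasible pair.

Moreover,
$$1+N_k(t)\le1+\bar\mu+\bar E_k(t)/\pi_{\min}\lesssim\bar E_k(t).$$
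As $K\le T$, the radius (7) is at most $\rho(N_k(t))$, where $\rho(n)=c_1\sqrt{\log T/(1+n)}+\sigma$ for a constant $c_1$. Both inequalities assumed in Lemma 2 thus hold, with $\nu=O(\varepsilon)$.

**Step 4: Summation.** A single round has regret at most $1+\bar h\bar\mu$. By Lemma EC.1, Modes 1 and 2 contribute the first term of (9).

Let $\omega=\eta_\Delta+c_2\varepsilon$, where $c_2$ is the constant in (EC.4). If $2\omega>R_p$, the right side of (9) is at least a constant times $T$, and the bound is immediate.

Otherwise, fix a Mode 0 round and choose $p\in[\underline p+\omega,\bar p-\omega]$ within $\omega$ of an optimal price. Some $\delta_k$ lies within $\eta_\Delta$ of $p-x_t^\top\theta$, so $|p_{t,k}-p|\le\omega$. This offset is feasible, and its price is within $2\omega$ of the optimal one.

The profit (2) is $O(1)$-Lipschitz in price, since it is built by products and differences from bounded Lipschitz functions. Pairing $k$ with the optimal deadline therefore loses $O(\omega)$. By Lemma 2, the regret of the round is
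$$\lesssim\sqrt{\frac{\log T}{1+N_{k_t}(t)}}+\varepsilon+\eta_\Delta+\sigma.$$
Finally, Cauchy–Schwarz gives
$$\sum_{t\text{ in Mode }0}\frac1{\sqrt{1+N_{k_t}(t)}}=\sum_{k=1}^K\sum_{n=1}^{N_k(T+1)}\frac1{\sqrt n}\le2\sum_{k=1}^K\sqrt{N_k(T+1)}\le2\sqrt{KT}.$$
This proves (a).

For (b), fix the dimensions. Both $\beta^\theta$ and $\beta^\psi$ have order $\sqrt{\log T}$. Hence $\eta\asymp\eta_h\asymp T^{-1/3}$ and $\varepsilon+\sigma=O(T^{-1/3}\log T)$. Once $T$ exceeds a constant, part (a) applies and gives regret $O(T^{2/3}\log T)$ with failure probability $O(T^{-5/3})$. Smaller horizons are covered by $\mathrm{Regret}_T\le(1+\bar h\bar\mu)T$. □

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Bekci RY. Learning prices and purchase deadlines. Manuscript.

Desautels T, Krause A, Burdick JW (2014) Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research* 15.

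Fan J, Guo Y, Yu M (2024) Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association* 119.

Gales SB, Sethuraman S, Jun K-S (2022) Norm-agnostic linear bandits. arXiv:2205.01257.

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Osband I, Van Roy B (2014) Model-based reinforcement learning and the eluder dimension. arXiv:1406.1853.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26.

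Tullii M, Gaucher S, Merlis N, Perchet V (2024) Improved algorithms for contextual dynamic pricing. *Advances in Neural Information Processing Systems* 37. arXiv:2406.11316.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Xu J, Wang Y-X (2026) Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
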